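# Solving Asymmetric First-Price Auctions with Power-Law Priors via Conserved Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact equilibria of asymmetric first-price auctions are known mainly for two bidders. Even the case of three uniform bidders with different supports has been left to numerical methods. We solve the auction with any number of bidders and independent priors $(v/\omega_i)^a$ on $[0,\omega_i]$, for arbitrary endpoints $\omega_i$. The bidders share the exponent $a$ and a constant relative risk aversion, and a reserve price is allowed. We show that the equilibrium equations have a complete set of conserved quantities, given by explicit hypergeometric integrals. These characterize the Bayesian Nash Equilibrium (BNE) without any differential equation.

For risk-neutral uniform bidders and no reserve, we obtain explicit formulas. With two distinct endpoints, the bids are piecewise algebraic. With three, the range of bids used by all bidders is parametrized by Gauss hypergeometric functions, which become complete elliptic integrals for three bidders. In the three-endpoint case we also prove that no bidding function has a formula built from algebraic operations, exponentials and indefinite integrals, even a parametric one.

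## 1. Introduction

First-price auctions are used to sell advertising slots and public resources, usually to bidders of unequal strength. Predicting the outcome requires the BNE. Symmetric bidders have a one-line equilibrium formula. The search for asymmetric formulas began with Vickrey (1961), and its main successes concern two bidders (Griesmer et al., 1967; Plum, 1992; Kaplan & Zamir, 2012).

Larger auctions are handled by numerical solvers (Marshall et al., 1994; Fibich & Gavish, 2011) and by learning (Bichler et al., 2021; Kohring et al., 2023). Huang et al. (2025) design a learning method for many bidders and evaluate it by its distance to known equilibria. Their Appendix D considers five bidders with prior $U[0,1]$ against five with prior $U[0,1/2]$. They know of no derived solution for this first-price auction, so they can only inspect the shapes of the learned strategies.

Two obstacles appear beyond two bidders. First, the equilibrium solves a coupled nonlinear system that is singular at the lowest bid. Second, weak bidders may stop below the maximal bid, so the system changes at unknown points.

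In this work, we overcome both obstacles for power-law priors with a common exponent. Our contributions are as follows:

- **An exact solution for any number of bidders.** When $m$ classes of bidders compete at a bid, we give $m$ explicit conserved integrals with an everywhere nonsingular Jacobian (Theorem 3.1). Together with algebraic entry conditions and one explicit boundary condition, they characterize the BNE (Theorem 3.2).
- **Explicit bidding functions.** For risk-neutral uniform bidders without a reserve, we parametrize the whole BNE for two classes, and the common range of bids for three classes (Theorems 4.1 and 4.2). The class sizes are arbitrary. This includes the instance of Huang et al. (2025).
- **Necessity of special functions.** In that setting with three classes, no bidding function has a Liouvillian parametrization (Theorem 4.3). So the elementary formulas known for two bidders cannot extend to three.

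## 2. Preliminaries

### 2.1. Auction Game

One item is sold to $n\ge2$ bidders with independent private values. The highest bid of at least the reserve $r\ge0$ wins and is paid.

**Assumption 2.1.** The bidders form $M$ classes of sizes $n_1,\dots,n_M$. Class $k$ has cdf $(v/\omega_k)^a$ on $[0,\omega_k]$, where $a>0$ and $\omega_1>\dots>\omega_M>r$. Winning with value $x$ at price $b\le x$ gives utility $(x-b)^\rho$, where $\rho\in(0,1]$. Losing gives zero, and paying more than one's value gives negative utility.

Every bidder may form a separate class. We write $p=a/\rho$, so risk-neutral uniform bidders have $p=1$.

### 2.2. Bayesian Nash Equilibrium

We consider strategies that abstain at values up to $r$, are strictly increasing above $r$, and never overbid. A profile is a BNE if every type maximizes expected utility over all bids.

We use the following case of the uniqueness theorem of Lebrun (2006). Let risk-neutral bidders have independent atomless priors on $[0,\omega_i]$. Suppose each cdf is strictly log-concave near $0$ and is differentiable on $(0,\omega_i]$, with derivative locally bounded away from zero. Then the equilibrium without overbidding is unique, up to null sets and the bids of types that never win.

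Maximizing $(x-b)^\rho\Pr(\text{win})$ is equivalent to maximizing $(x-b)\Pr(\text{win})^{1/\rho}$. Hence our auction has the same strictly increasing equilibria as the risk-neutral auction with exponent $p$, and its BNE is unique.

### 2.3. Equilibrium Equations

Let $\mathcal D$ be the set of $(b,v)\in\mathbb R\times(0,\infty)^M$ at which at least two bidders have $v_k>b$. On $\mathcal D$, define the *threshold* $\theta>b$ by

$$\sum_{k:\,v_k>\theta}n_k\frac{v_k-\theta}{v_k-b}=1. \tag{1}$$

Class $k$ is *active* if $v_k>\theta$. With primes denoting $d/db$, the equilibrium system is

$$p\,\frac{v_k'}{v_k}=\frac1{\theta-b}-\frac1{\max\{v_k,\theta\}-b}. \tag{2}$$

The next description is essentially due to Lebrun (1999; 2006). Appendix C proves it, along with all later results.

**Proposition 2.2 (Equilibrium Structure).** *Under Assumption 2.1, for some $\bar b>r$, Eq. (2) has a solution on $(r,\bar b]$ with $v(\bar b)=\omega$ and $v(r^+)=(r,\dots,r)$. For any such solution, let $b_k=\sup\{b:\theta(b)<\omega_k\}$. Then class $k$ is active on $(r,b_k)$, and $v_k=\omega_k$ on $[b_k,\bar b]$. On $(r,b_k]$, the function $v_k$ is the inverse of the BNE bidding function $\beta_k$.*

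Set $b_{M+1}=r$, and call $(b_{m+1},b_m]$ *stage $m$*. A stage may be empty. For a stage with $N=n_1+\dots+n_m\ge2$ bidders, put

$$\alpha=\frac1{N-1},\qquad \mu_j=\alpha n_j,\qquad q=p+\alpha,\qquad \Pi=\prod_{j\le m}v_j^{n_j}.$$

Note that $\sum_j\mu_j=1+\alpha$. In stage $m$, Eq. (2) becomes

$$p\,\frac{v_k'}{v_k}=s-\frac1{v_k-b}\quad(k\le m),\qquad s=\sum_{j\le m}\frac{\mu_j}{v_j-b}. \tag{3}$$

## 3. Exact Solution

### 3.1. Existing Exact Solutions

Table 1 lists the closest exact solutions. Kaplan & Zamir (2012) also allow different lower endpoints, which we do not.

*Table 1. Exact solutions with arbitrary upper endpoints.*

| Work | Bidders | Priors |
|---|---|---|
| Griesmer et al. (1967) | 2 | uniform, common lower endpoint |
| Plum (1992) | 2 | common power law and lower endpoint |
| Kaplan & Zamir (2012) | 2 | uniform, with a reserve |
| Theorem 3.2 | any number | common power law and lower endpoint, with a reserve |

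### 3.2. Proposed Conserved Integrals

Fix a stage and let $v_1>\dots>v_m>0$. Let $(T_1,\dots,T_m)$ have the Dirichlet distribution with parameters $(\mu_1,\dots,\mu_m)$. Put

$$Z=\sum_jT_jv_j,\qquad w(t)=t^{-1-p}\prod_j|t-v_j|^{-\mu_j},$$

and define

$$\begin{aligned}R_0&=\mathbb E[Z^{-q}],& S_0&=\tfrac qp\,\mathbb E[Z^{-q-1}],\\ R_k&=\int_{v_{k+1}}^{v_k}t\,w(t)\,dt,& S_k&=\int_{v_{k+1}}^{v_k}w(t)\,dt\qquad(1\le k<m).\end{aligned} \tag{4}$$

These are Lauricella hypergeometric functions, up to elementary factors. The integrals diverge only when $m=2$ and some $\mu_j=1$. In that case we fix such a $j$ and use instead

$$S_1=v_j^{-1-p}(v_1-v_2)^{-\alpha},\qquad R_1=v_jS_1.$$

The conserved integrals of the stage are

$$I_k(b,v)=\Pi^q\,\big(R_k(v)-b\,S_k(v)\big),\qquad k=0,\dots,m-1. \tag{5}$$

**Theorem 3.1 (Complete Integrability).** *On the region $v_1>\dots>v_m>b>0$:*

1. *Each $I_k$ is constant along every solution of Eq. (3).*
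2. *The matrix $(\partial I_k/\partial v_j)$ is nonsingular at every point.*
3. *A continuous curve $v(b)$ solves Eq. (3) if and only if $I_0,\dots,I_{m-1}$ are constant along it.*

The integrals have a geometric origin, although the proof does not use it. All active $v_k$ solve one scalar equation with a pole at $b$, which is a Loewner equation. The form $(t-b)w(t)\,dt$ is the boundary length element of a Schwarz–Christoffel map with a slit. As the bid changes, the tip of the slit moves while the side lengths $I_1,\dots,I_{m-1}$ stay fixed. This link between Loewner equations and polygons is due to Kufarev (1947).

### 3.3. Equilibrium via Conserved Integrals

**Theorem 3.2 (Exact Equilibrium).** *Under Assumption 2.1, let $r=b_{M+1}<b_M\le\dots\le b_1$, and let $v_k$ be continuous on $(r,b_k]$. These are the maximal bids and inverse bidding functions of the BNE if and only if the following hold.*

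1. *(Order.) For every $k$, $v_k(b_k)=\omega_k$, and $v_1>\dots>v_k>b$ on $(r,b_k]$.*
2. *(Entry.) For every $k\ge2$,*
$$\sum_{j<k}n_j\frac{v_j(b_k)-\omega_k}{v_j(b_k)-b_k}\le1,\quad\text{with equality if }b_k<b_1.$$
3. *(Conservation.) On each nonempty stage, the integrals of that stage are constant.*
4. *(Boundary.) On stage $M$,*
$$b=\frac{p\,\mathbb E[Z^{-q}]+\alpha\,(r^{n-1}/\Pi)^q}{q\,\mathbb E[Z^{-q-1}]}. \tag{6}$$

*In particular, these conditions have exactly one solution.*

If $n_1=1$, the first two conditions force stage 1 to be empty. So every nonempty stage has $N\ge2$.

Eq. (6) fixes the constant value of $I_0$, so it needs checking only at $b_M$. It replaces the singular condition at the lowest bid by an explicit equation at a regular point. When all classes share a maximal bid, every constant can be read off from the priors.

**Corollary 3.3 (Common Maximal Bid).** *Let $b^\circ$ be the right side of Eq. (6) at $v=\omega$. All classes have the same maximal bid if and only if*

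$$b^\circ<\omega_M\quad\text{and}\quad\sum_jn_j\frac{\omega_j-\omega_M}{\omega_j-b^\circ}\le1.$$

*That bid is then $b^\circ$. The BNE is the continuous solution through $(b^\circ,\omega)$ of the $M$ equations $I_k(b,v)=I_k(b^\circ,\omega)$.*

## 4. Closed Forms for Uniform Priors

Throughout this section, $p=1$ and $r=0$. Eq. (6) then reduces to

$$b=\frac{n-1}{\sum_jn_j/v_j}\qquad\text{on }(0,b_M]. \tag{7}$$

### 4.1. Two Classes

Let $z_0>1$ be the positive root of

$$(n_1-1)\,z\,(n_2z+n_1-n_2+1)=n_1^2,$$

with $z_0=\infty$ if $n_1=1$. Put

$$z_*=\min\{z_0,\omega_1/\omega_2\},\qquad g(z)=\Big[(z-1)(n_1+n_2z)^{n-1}z^{-nn_1}\Big]^{1/(n(n-1))}.$$

**Theorem 4.1 (Algebraic Solution).** *Let $p=1$, $r=0$ and $M=2$. On $(0,b_2]$, the BNE is traced by*

$$v_2=\omega_2\frac{g(z)}{g(z_*)},\qquad v_1=zv_2,\qquad b=\frac{(n-1)z}{n_1+n_2z}\,v_2,\qquad 1<z\le z_*.$$

*Class-1 values $x$ above $\hat v=z_*\omega_2$, if there are any, bid*

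$$\beta_1(x)=\frac{n_1-1}{n_1}x+\Big(b_2-\frac{n_1-1}{n_1}\hat v\Big)\Big(\frac{\hat v}x\Big)^{n_1-1}.$$

### 4.2. Three Classes

In stage 3, put $e_j=\mu_j-\alpha\ge0$, and define

$$\Delta=v_1-v_3,\qquad\lambda=\frac{v_2-v_3}\Delta,\qquad y=\frac{b\,\Pi^{1+\alpha}}{v_1v_2v_3}\,\Delta^{1-\alpha}\lambda^{e_1}(1-\lambda)^{e_3}. \tag{8}$$

**Theorem 4.2 (Hypergeometric Solution).** *Let $p=1$, $r=0$ and $M=3$. On $(0,b_3]$, $\lambda$ is strictly increasing in $b$, and $y\to0$ as $b\to0$. As a function of $\lambda$, $y$ solves Gauss's equation*

$$\lambda(1-\lambda)y_{\lambda\lambda}+\big[\mu_2+\mu_3-(1+\alpha+\mu_2)\lambda\big]y_\lambda-\alpha\mu_2y=0. \tag{9}$$

*The BNE on this range is given by Eq. (7) and $v_j=\Delta\,\xi_j$, where*

$$\begin{gathered}\xi_2=\frac{\lambda(1-\lambda)\,y_\lambda}{\alpha y},\qquad\xi_1=\xi_2+1-\lambda,\qquad\xi_3=\xi_2-\lambda,\\ \Delta^n=\frac{y}{\lambda^{e_1}(1-\lambda)^{e_3}}\Big(\sum_j\frac{\mu_j}{\xi_j}\Big)\prod_j\xi_j^{\,1-n\mu_j}.\end{gathered} \tag{10}$$

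The point $(b_3,v(b_3))$ of Theorem 3.2 determines $y$ and $y_\lambda$ there, and hence the solution of Eq. (9). For three single bidders, Eq. (9) is the classical equation of the complete elliptic integral, so

$$y=c_1K(\lambda)+c_2K(1-\lambda),\qquad K(\lambda)=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-\lambda\sin^2\phi}}.$$

### 4.3. Necessity of Special Functions

A function of $\tau$ is *Liouvillian* if it lies in a field of meromorphic functions obtained from $\mathbb C(\tau)$ in finitely many steps. Each step adjoins an algebraic element, an indefinite integral, or the exponential of an indefinite integral. Every elementary function is Liouvillian.

**Theorem 4.3 (No Liouvillian Solution).** *Let $p=1$, $r=0$ and $M=3$, with any class sizes and endpoints. For each class $i$, no arc of the curve $\{(v_i(b),b):0<b<b_3\}$ can be parametrized by two Liouvillian functions of $\tau$. In particular, neither $\beta_i$ nor its inverse is Liouvillian on any such arc.*

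## 5. Benchmarks

**Ten bidders.** The instance of Huang et al. (2025) has $n_1=n_2=5$ and $\omega=(1,1/2)$. Theorem 4.1 gives

$$z_*=\frac{\sqrt{126}-1}{10},\qquad\hat v\approx0.511249,\qquad b_2\approx0.455006,\qquad b_1\approx0.803143.$$

Above $\hat v$, the strong bidders use $\beta_1(x)\approx0.8x+0.003143\,x^{-4}$. As values grow, the ratio of bid to value rises from $0.9$ to about $0.910$ for weak bidders. For strong bidders it falls from $0.9$ to about $0.803$. This confirms the conservative bidding at high values seen in their learned strategies.

**Three bidders.** For risk-neutral uniform bidders with $\omega=(1.1,1,0.9)$ and $r=0$, Corollary 3.3 gives the common maximal bid $198/299$. At that bid, $\lambda=1/2$ and $\xi_2=5$. The whole BNE is therefore given by Eq. (10), with $y$ proportional to $K(\lambda)-\kappa K(1-\lambda)$ and $\kappa\approx0.9126$.

## 6. Conclusion

First-price auctions with a common power-law exponent and arbitrary upper endpoints are integrable for every number of bidders. For risk-neutral uniform bidders without a reserve, two classes give piecewise algebraic bids, while three classes require non-Liouvillian functions. These solutions allow learning methods to be tested against exact equilibria in large asymmetric auctions.

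## A. Related Work

**Exact Equilibria:** Beyond Table 1, Cheng (2006) obtains linear equilibria when the supports of power-law priors are tuned to their exponents. Hubbard & Kirkegaard (2015) study two groups with different maximal bids. As we recall, they compute those bids for uniform priors, so we do not claim that part of Theorem 4.1, or Eq. (7), as new. We know of no earlier complete set of first integrals for three or more bidders.

**Computing and Learning BNE:** Fibich & Gavish (2012) analyze power-law auctions as dynamical systems and derive a stable shooting method. For symmetric auctions, Filos-Ratsikas et al. (2026) give efficient algorithms, and Bichler et al. (2026) prove convergence of symmetric gradient play.

**Mathematical Tools:** Dirichlet averages and their differential identities are due to Carlson (1977). The interval integrals in Eq. (4) are classical (see Deligne & Mostow, 1986). Using their linear equations to solve a nonlinear system parallels the hodograph method of Tsarev (1991). Lemma C.3 is in the spirit of Kimura's (1969) classification, and Singer (1992) treats the related question of Liouvillian first integrals.

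## B. Limitations and Future Directions

**Model Limitations:** We require independent values, a common lower endpoint, a common exponent and a common risk attitude. We make no claim of integrability outside this family.

**Form of the Solution:** In general, Theorem 3.2 is implicit. Evaluating it means solving finitely many equations in the functions of Eq. (4), with the branch selected by continuity. We prove no running-time bound for this task. Theorem 4.3 covers exactly three classes. We expect it to hold for more classes, but have not proved this.

## C. Proofs

### C.1. Equilibrium Equations

As $\theta$ increases from $b$, the left side of Eq. (1) falls continuously from at least $2$ to $0$. Its slope is locally bounded away from zero while it is positive. Hence $\theta$ is unique and locally Lipschitz on $\mathcal D$, and Eq. (2) has a locally Lipschitz right side. Each bidder contributes less than $1$ to Eq. (1), so at least two bidders are active.

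**Lemma C.1.** *Along any solution of Eq. (2):*

(a) *$\theta$ is strictly increasing, and strict inequalities among the $v_k$ are preserved.*

(b) *If $v_k\ge\theta$ at one bid, class $k$ is active at all lower bids. If $v(\bar b)=\omega$, then for $b\le\bar b$, class $k$ is active when $\theta<\omega_k$, and otherwise is inactive with $v_k=\omega_k$.*

(c) *The functions $G=\prod_k(v_k/\omega_k)^{pn_k}$ and $W_k=G\,(v_k/\omega_k)^{-p}$ satisfy*
$$\frac{G'}G=\frac1{\theta-b},\qquad\frac{W_k'}{W_k}=\frac1{\max\{v_k,\theta\}-b}.$$

(d) *If all classes are active just above $b_0\ge0$ and $\theta(b_0^+)=b_0$, then $v_k(b_0^+)=b_0$ for all $k$.*

*Proof.* (a) Each $v_k$ is nondecreasing. At fixed $\theta$, every positive term of Eq. (1) increases strictly with $b$ and with $v_k$. So $\theta$ increases strictly. Given the function $\theta(b)$, all $v_k$ solve the same locally Lipschitz scalar equation, so distinct ones never meet.

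(b) Suppose $v_k(b)\le\theta(b)$. By (a), the constant $v_k(b)$ solves that scalar equation to the right of $b$. Hence $v_k$ is constant there and lies strictly below $\theta$. Both claims follow, using $v_k\le\omega_k$ for the second.

(c) Multiply Eq. (2) by $n_k$, sum over $k$, and use Eq. (1). This gives the first identity. Subtracting Eq. (2) gives the second.

(d) Suppose a bidder of class $k$ has $v_k(b_0^+)>b_0$. Then $W_k'/W_k$ is bounded near $b_0$. It is the sum of the nonnegative terms $pv_j'/v_j$ over that bidder's rivals. So each rival's $v_j$ is Lipschitz near $b_0$ and has a positive limit. Thus $\log G$ is bounded, and $1/(\theta-b)$ is integrable near $b_0$.

On the other hand, $1/(\theta-b)=\sum_j\mu_j/(v_j-b)$ tends to infinity, so some rival has $v_j\to b_0$. Then $\theta-b<v_j-b=O(b-b_0)$, which contradicts integrability. ∎

*Proof of Proposition 2.2.* **Existence.** Let $\omega^*$ be the second-highest endpoint among the $n$ bidders. For $\bar b\in(r,\omega^*)$, solve Eq. (2) backward from $v(\bar b)=\omega$. Let $B$ be the set of $\bar b$ whose solution exists in $\mathcal D$ on the closed interval $[r,\bar b]$. This set is open. It is nonempty because $(r,\omega)\in\mathcal D$.

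Take $\bar b\in B$. Lemma C.1(b) gives $v_k(t)\ge\min\{\omega_k,\theta(t)\}$, so $(t/\omega_1)^{pn}\le G(t)\le1$. By parts (a) and (c), the function $t\mapsto(\theta(b)-t)G(t)$ is nondecreasing for $t\le b$. Comparing $t=b$ with $t=(b+r)/2$ gives

$$\theta(b)-b\ge\frac{b-r}2\Big(\frac{b+r}{2\omega_1}\Big)^{pn}.$$

Since $\theta(\bar b)<\omega^*$, this shows that $b^*=\sup B<\omega^*$. It also shows that, for each $\varepsilon>0$, these solutions stay in one compact subset of $\mathcal D$ while $b\ge r+\varepsilon$. By continuous dependence, the solution from $b^*$ exists on $(r,b^*]$.

If it had $\theta(r^+)>r$, then every $v_k(r^+)$ would exceed $r$. The solution would extend to $r$, giving $b^*\in B$ and contradicting openness. So $\theta(r^+)=r$. Parts (b) and (d) now give $v(r^+)=(r,\dots,r)$.

**Optimality.** Take any solution with the stated boundary values. Lemma C.1(b) describes the active ranges. It follows that $v_k$ increases strictly from $(r,b_k]$ onto $(r,\omega_k]$. Let $\beta_k$ be its inverse.

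A class-$k$ bid $b\in(r,\bar b]$ wins with probability $W_k(b)^\rho$. By part (c), the derivative of $(x-b)W_k(b)$ has the sign of $x-\max\{v_k,\theta\}$. This maximum increases with $b$ and equals $x$ at $b=\beta_k(x)$. So $\beta_k(x)$ is optimal in $(r,\bar b]$ for every $x>r$.

The bid $r$ is covered by continuity, since no rival bids exactly $r$. Bids above $\bar b$ cannot improve on $\bar b$. Types $x\le r$ cannot gain by bidding. Hence the profile is a BNE, and it is unique by Section 2.2. ∎

### C.2. Conserved Integrals

Write $\partial_j=\partial/\partial v_j$. Call a pair $(R,S)$ of smooth functions on the cone $v_1>\dots>v_m>0$ *admissible* if they are homogeneous of degrees $-q$ and $-q-1$, and

$$\partial_jR=\mu_jS+v_j\partial_jS\qquad\text{for all }j. \tag{11}$$

*Proof of Theorem 3.1.* **Admissibility.** Every pair $(R_k,S_k)$ has the required degrees. For $k\ge1$, smoothness follows by mapping the interval of integration affinely onto $[0,1]$.

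Eq. (11) is equivalent to $\partial_j(R-v_jS)=(\mu_j-1)S$. For $k\ge1$, we have

$$R_k-v_jS_k=\int_{v_{k+1}}^{v_k}(t-v_j)w\,dt,\qquad\partial_j\big[(t-v_j)w\big]=(\mu_j-1)w.$$

This proves Eq. (11) when $v_j$ is not an endpoint. When it is an endpoint, $(t-v_j)w$ vanishes there because $\mu_j<1$. Writing this integrand as the integral of its $v_j$-derivative and applying Fubini's theorem gives the same identity.

In the exceptional case $\mu_j=1$, the identity for index $j$ reads $0=0$. The other index $l$ has $\mu_l=\alpha$, and $\partial_l[(v_j-v_l)S_1]=(\alpha-1)S_1$, as required.

For $k=0$ and $m=1$, the check is direct. For $m\ge2$, $T_j$ has the $\mathrm{Beta}(\mu_j,1+\alpha-\mu_j)$ distribution and is independent of the ratios $T_l/(1-T_j)$, $l\ne j$. With those ratios fixed, $(1-T_j)\,dZ/dT_j=v_j-Z$. Integration by parts against the Beta density gives

$$\mathbb E\big[(\mu_j-(1+\alpha)T_j)Z^{-q-1}\big]=(q+1)\,\mathbb E\big[T_j(v_j-Z)Z^{-q-2}\big].$$

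Rearranging yields

$$(\mu_j+v_j\partial_j)\,\mathbb E[Z^{-q-1}]=-p\,\mathbb E[T_jZ^{-q-1}].$$

Multiplying by $q/p$ gives Eq. (11).

**Part 1.** Let $(R,S)$ be admissible, and put $H=R-bS$ and $I=\Pi^qH$. Euler's identity and Eq. (11) give

$$\begin{gathered}\sum_jv_j\partial_jH=-qH+bS,\qquad\sum_j\partial_jR=-pS,\\ v_j\partial_jH=(v_j-b)\partial_jR+b\mu_jS.\end{gathered} \tag{12}$$

Along Eq. (3), we have $p\Pi'/\Pi=s$. Therefore

$$\begin{aligned}p\,\Pi^{-q}I'&=qsH-pS+\sum_j\Big(s-\frac1{v_j-b}\Big)v_j\partial_jH\\&=qsH-pS+s(-qH+bS)-\Big(\sum_j\partial_jR+bsS\Big)=0.\end{aligned}$$

**Part 2.** Suppose the Jacobian is singular at a point. Then a nontrivial combination $I=\sum_kc_kI_k$ has $\nabla_vI=0$ there. Let $(R,S)$ be the corresponding admissible pair.

The operator $X_j=\mu_j\sum_lv_l\partial_l-v_j\partial_j$ satisfies $X_j\log\Pi=\mu_j$. Hence Eq. (12) gives

$$X_jI=-\Pi^q(v_j-b)\,\partial_jR.$$

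So $\nabla R=0$ at the point. Eq. (12) then gives $S=0$ there, and Eq. (11) gives $\nabla S=0$ there.

Cross-differentiating Eq. (11), and applying Euler's identity to $\partial_jS$, yields

$$\begin{aligned}(v_j-v_l)\,\partial_j\partial_lS&=\mu_l\partial_jS-\mu_j\partial_lS\qquad(j\ne l),\\ v_j\partial_j^2S&=-(q+2)\partial_jS-\sum_{l\ne j}v_l\partial_j\partial_lS.\end{aligned}$$

Thus $\nabla S$ solves a homogeneous linear differential equation along every segment of the convex cone. It therefore vanishes everywhere, and homogeneity gives $\sum_kc_kS_k\equiv0$.

It remains to show that the $S_k$ are linearly independent. Since $S_0>0$, it suffices to show $c_k=0$ for $k\ge1$. Put $v=\mathbf 1+\varepsilon x$ with $x$ in the cone, multiply by $\varepsilon^\alpha$, and let $\varepsilon\to0$. The term $S_0$ disappears. If $m=2$, then $\varepsilon^\alpha S_1$ has a positive limit, so $c_1=0$. If $m\ge3$, we obtain

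$$\sum_{k\ge1}c_k\int_{x_{k+1}}^{x_k}u(t)\,dt=0,\qquad u(t)=\prod_j|t-x_j|^{-\mu_j}.$$

For a polynomial $P$, replace each $x_j$ by $x_j+\delta P(x_j)$ and substitute $t\mapsto t+\delta P(t)$. Differentiating at $\delta=0$ gives

$$\sum_{k\ge1}c_k\int_{x_{k+1}}^{x_k}Q\,u\,dt=0,\qquad Q=\frac{dP}{dt}-\sum_j\mu_j\frac{P(t)-P(x_j)}{t-x_j}.$$

For $P=t^d$ with $d\ge1$, the polynomial $Q$ has leading term $(d-1-\alpha)t^{d-1}$. This is nonzero because $0<\alpha<1$. So $Q$ ranges over all polynomials. By Weierstrass approximation, the integrable function $u\sum_{k\ge1}c_k\mathbf 1_{(x_{k+1},x_k)}$ vanishes. Hence every $c_k$ is zero, a contradiction.

**Part 3.** By Part 2, each level set of $(I_0,\dots,I_{m-1})$ is locally a single graph over $b$. By Part 1, that graph is the solution of Eq. (3) through the point. ∎

### C.3. Exact Equilibrium

**Lemma C.2.** *Start Eq. (2) at a bid $\tilde b>0$ where $v_1>\dots>v_M\ge\theta$. Eq. (6) holds at $\tilde b$ if and only if $\tilde b>r$ and the backward solution exists on $(r,\tilde b]$ with $v(r^+)=(r,\dots,r)$.*

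*Proof.* Eq. (6) says that $I_0=-(\alpha/p)\,r^{(n-1)q}$. Continue the solution backward maximally within $b>0$, to an interval $(b_0,\tilde b]$. By Lemma C.1, all classes remain active and ordered, so $I_0$ is constant. There are two cases.

- **$\theta(b_0^+)>b_0$.** The limit point lies in $\mathcal D$, so maximality forces $b_0=0$. Evaluating at the limit gives $I_0=\Pi^qR_0>0$.
- **$\theta(b_0^+)=b_0$.** By Lemma C.1(d), all $v_k$ tend to $b_0$, and then $I_0=-(\alpha/p)\,b_0^{(n-1)q}$. For $b_0>0$ this follows by continuity. For $b_0=0$, use $Z\ge v_M>b$ to get $|I_0|\le(1+q/p)(\Pi/v_M)^q\to0$.

So Eq. (6) holds exactly when the second case occurs with $b_0=r$. ∎

*Proof of Theorem 3.2.* **Necessity.** Proposition 2.2 and Lemma C.1 give the order condition. They also give $\theta(b_k)\le\omega_k$, with equality if $b_k<b_1$. By Eq. (1), this is the entry condition. Theorem 3.1 gives conservation, and Lemma C.2 gives the boundary condition.

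**Sufficiency.** Extend $v_k$ by the constant $\omega_k$ on $[b_k,b_1]$. Consider a nonempty stage $m$. By Theorem 3.1, its first $m$ coordinates solve Eq. (3).

Let $\theta_m$ be the threshold computed from the first $m$ classes alone. At $b_m$ we have $\theta_m\le v_m$. This is automatic for $m=1$ and is the entry condition otherwise. By Lemma C.1, the backward solution of the $m$-class version of Eq. (2) from this point keeps all $m$ classes active. It therefore solves Eq. (3) and coincides with our curve throughout the stage. In particular, $\theta_m$ is strictly increasing there.

If $m<M$, the entry condition for class $m+1$ holds with equality, so $\theta_m(b_{m+1})=\omega_{m+1}$. Hence $\theta_m>\omega_{m+1}$ on the stage. The remaining classes are inactive, and $\theta=\theta_m$.

Thus the extended curve solves Eq. (2) on $(r,b_1]$, with $v(b_1)=\omega$. Lemma C.2, applied at $b_M$, gives $v(r^+)=(r,\dots,r)$. Proposition 2.2 completes the proof. ∎

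*Proof of Corollary 3.3.* If $b_M=b_1$, the order, entry and boundary conditions give $b_1=b^\circ$ and both inequalities. Conversely, the inequalities say that $\theta(b^\circ,\omega)\le\omega_M$. By Lemma C.2 and Proposition 2.2, the solution from $(b^\circ,\omega)$ is the BNE. Theorem 3.1 gives the last claim. ∎

### C.4. Closed Forms

For $p=1$, we have $q=\sum_j\mu_j$. Evaluating $\int_{\mathbb R_+^m}e^{-\sum_jv_jt_j}\prod_jt_j^{\mu_j-1}dt$ both as a product and radially gives $R_0=\prod_jv_j^{-\mu_j}$. By Eq. (12), $S_0=-\sum_j\partial_jR_0$. Hence

$$I_0=\Pi\Big(1-b\sum_j\frac{\mu_j}{v_j}\Big).$$

For $r=0$, this proves Eq. (7). Write $d_j=v_j-b$. Eq. (3) gives

$$\frac{\Pi'}\Pi=s,\qquad\frac{v_j'}{v_j}=s-\frac1{d_j},\qquad\frac{(v_j-v_l)'}{v_j-v_l}=s+\frac b{d_jd_l}. \tag{13}$$

*Proof of Theorem 4.1.* In stage 2, let $C=(v_1-v_2)^\alpha v_1v_2/(b\,\Pi^{1+\alpha})$. By Eqs. (13) and (7),

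$$\frac{C'}C=s-\frac1{d_1}-\frac1{d_2}-\frac1b+\frac{\alpha b}{d_1d_2}=-\frac{v_1v_2-b(\mu_1v_2+\mu_2v_1)}{b\,d_1d_2}=0.$$

Put $z=v_1/v_2$ and eliminate $b$ by Eq. (7). Constancy of $C$ then says that $v_2$ is proportional to $g(z)$. Since $z'/z=1/d_2-1/d_1>0$ and $v_2(0^+)=0$, the ratio $z$ increases from $1$.

After substituting Eq. (7), the entry condition becomes $z(b_2)\le z_0$, with equality if $b_2<b_1$. If $b_2=b_1$, then $z(b_2)=\omega_1/\omega_2$. Otherwise $z(b_2)<\omega_1/\omega_2$. In both cases $z(b_2)=z_*$, which gives the parametrization.

In stage 1, the quantity $I_0=v_1^{n_1}-\frac{n_1}{n_1-1}\,b\,v_1^{n_1-1}$ is constant. This gives the formula for $\beta_1$. ∎

*Proof of Theorem 4.2.* Define $\xi_j=v_j/\Delta$ and $\xi=\xi_2$. Then $\xi_1=\xi+1-\lambda$ and $\xi_3=\xi-\lambda$. Eq. (13) gives

$$\lambda'=\frac{b\,\Delta\,\lambda(1-\lambda)}{d_1d_2d_3}>0,\qquad\frac{\xi'}\xi=-\frac{v_1v_3-b(v_1+v_3-v_2)}{d_1d_2d_3}.$$

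Divide $\xi'$ by $\lambda'$ and substitute $1/b=\sum_j\mu_j/v_j$. This gives the Riccati equation

$$\begin{aligned}\lambda(1-\lambda)\xi_\lambda&=\xi_2(\xi_1+\xi_3-\xi_2)-\mu_1\xi_2\xi_3-\mu_2\xi_1\xi_3-\mu_3\xi_1\xi_2\\&=-\alpha\xi^2+\big(e_1(1-\lambda)-e_3\lambda\big)\xi+\mu_2\lambda(1-\lambda).\end{aligned} \tag{14}$$

Next, differentiate Eq. (8) using Eq. (13). With $\{j,k,l\}=\{1,2,3\}$, we get

$$\begin{aligned}b\,d_1d_2d_3\,\frac{y'}y-\alpha b^2v_2&=d_1d_2d_3+b\sum_j(1-\mu_j)d_kd_l+b^2\sum_je_jd_j-\alpha b^3\\&=v_1v_2v_3\Big(1-b\sum_j\frac{\mu_j}{v_j}\Big)=0.\end{aligned}$$

Hence $y_\lambda/y=\alpha\xi/(\lambda(1-\lambda))$. Substituting this into Eq. (14) gives Eq. (9). Substituting $v_j=\Delta\xi_j$ and Eq. (7) into Eq. (8) gives the formula for $\Delta^n$. Finally, $\Pi/(v_1v_2v_3)$ is bounded, so Eq. (8) shows that $y\to0$ as $b\to0$. ∎

### C.5. Necessity of Special Functions

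Write Eq. (14) as $\xi_\lambda=\mathcal R(\lambda,\xi)$, where $\mathcal R=r_2\xi^2+r_1\xi+r_0$, each $r_j\in\mathbb C(\lambda)$, and $r_2\ne0$.

**Lemma C.3.** *For every algebraically closed field of constants $F\supseteq\mathbb C$, Eq. (14) has no solution algebraic over $F(\lambda)$.*

*Proof.* Otherwise $u=\alpha\xi/(\lambda(1-\lambda))$ is an algebraic solution of

$$u_\lambda+u^2+\Big(\frac{1-e_1}\lambda+\frac{1-e_3}{\lambda-1}\Big)u+\frac{\alpha\mu_2}{\lambda(\lambda-1)}=0.$$

We compute the residues of $u\,d\lambda$ from Puiseux expansions.

Above a finite point $\lambda_0$, the leading exponent of $u$ in $\lambda-\lambda_0$ is at least $-1$, since otherwise $u^2$ cannot cancel. Comparing coefficients of $(\lambda-\lambda_0)^{-2}$ shows that the coefficient of $(\lambda-\lambda_0)^{-1}$ in $u$ lies in $\{0,1,e_1,e_3\}$. The residue is this number times the ramification index, so it is a nonnegative rational.

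Above infinity, the same comparison gives $u=c/\lambda+\text{smaller terms}$, with $(c+\alpha)(c+\mu_2)=0$. The residue is $-c$ times the ramification index, a positive rational.

The residues therefore have a positive sum, contradicting the residue theorem. ∎

*Proof of Theorem 4.3.* Suppose $b$ and $v_i$ lie in a Liouvillian field $L$ with derivation $D=d/d\tau$, and $Db\ne0$.

**Recovering the other classes.** Eq. (3) for class $i$ shows that $s\in L$. Put $\sigma_l=1-b/v_l>0$. Then

$$\sum_l\mu_l\sigma_l=\alpha,\qquad\sum_l\frac{\mu_l}{\sigma_l}=1+\alpha+bs.$$

For the other two classes $j$ and $k$, both $\mu_j\sigma_j+\mu_k\sigma_k$ and $\mu_j/\sigma_j+\mu_k/\sigma_k$ therefore lie in $L$. Their product shows that $\sigma_j/\sigma_k$ satisfies a quadratic equation over $L$. Hence $v_j$ and $v_k$ are algebraic over $L$. So the algebraic closure of $L$ contains $\lambda$ and $\xi$ with

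$$D\lambda\ne0,\qquad D\xi=\mathcal R(\lambda,\xi)\,D\lambda. \tag{15}$$

**A second derivation.** Taking algebraic closures in the tower defining $L$ gives differential fields $\mathbb C=L_0\subset L_1\subset\cdots$, all with constants $\mathbb C$. Each $L_h$ is the algebraic closure of $L_{h-1}(\eta)$, where $\eta$ is transcendental and either $D\eta$ or $D\eta/\eta$ lies in $L_{h-1}$.

Choose the least $h$ for which $L_h$ contains any solution $(\lambda,\xi)$ of Eq. (15). Then $h\ge1$. Let $\partial$ be the derivation of $L_h$ that vanishes on $L_{h-1}$ and has $\partial\eta=1$ in the first case, or $\partial\eta=\eta$ in the second. Its kernel is $L_{h-1}$. The commutator $[D,\partial]$ vanishes on $L_{h-1}$ and on $\eta$, so it vanishes on $L_h$.

For $\delta\in\{D,\partial\}$, define an operator on $L_h^2$ by

$$\nabla_\delta=\delta-(\delta\lambda)A(\lambda),\qquad A=\begin{pmatrix}r_1/2&r_0\\-r_2&-r_1/2\end{pmatrix}.$$

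These two operators commute. The line spanned by $(\zeta,1)^{\mathsf T}$ is $\nabla_\delta$-invariant exactly when $\delta\zeta=\mathcal R(\lambda,\zeta)\,\delta\lambda$.

**A common invariant line.** For $f=(\xi,1)^{\mathsf T}$, Eq. (15) gives $\nabla_Df=\gamma f$ for some $\gamma\in L_h$. If $\nabla_\partial f$ is proportional to $f$, then $f$ spans a line invariant under both operators.

Otherwise $J=\det(f,\nabla_\partial f)$ is nonzero. We have

$$\nabla_D\nabla_\partial f=(\partial\gamma)f+\gamma\nabla_\partial f.$$

Since $A$ is traceless, this gives $DJ=2\gamma J$. Thus $f/\sqrt J$ lies in $\ker\nabla_D$. This kernel is a nonzero complex vector space of dimension at most two, and $\nabla_\partial$ acts linearly on it. An eigenvector spans a line invariant under both operators.

**Contradiction.** The common invariant line is not spanned by $(1,0)^{\mathsf T}$, because $r_2D\lambda\ne0$. So some $\zeta\in L_h$ satisfies

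$$D\zeta=\mathcal R(\lambda,\zeta)\,D\lambda,\qquad\partial\zeta=\mathcal R(\lambda,\zeta)\,\partial\lambda.$$

If $\partial\lambda=0$, then $\lambda,\zeta\in L_{h-1}$, contradicting the choice of $h$. If $\partial\lambda\ne0$, then $\lambda$ is transcendental over $L_{h-1}$, and $\zeta$ is algebraic over $L_{h-1}(\lambda)$. The second equation then says that $\zeta$ solves Eq. (14), contradicting Lemma C.3. ∎
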